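# The second hyperplane: large-sample limit of support vector machines with superfluous features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a hard-margin support vector machine does with superfluous features when it learns a linear rule from $P\to\infty$ Gaussian patterns in fixed dimension $N\ge2$. The decision function of the quadratic machine is asymptotically a product of two affine functions. One is the rule. The other vanishes on a facet of the convex hull of the training set, whose $N$ vertices are support vectors. Beyond this facet the classes are exchanged. This contributes $(N+o(1))/P$ to the mean generalization error and makes the test hinge loss of order $1/\log P$. For the machines of Buhot and Gordon, with a rule outside the span of the gate directions, we prove a similar law for every odd polynomial gate. In the same setting, with any odd gate that is nonzero almost everywhere, the superfluous weights vanish if and only if the gate is unbounded.

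## 1. Introduction

Buhot and Gordon [1] studied Support Vector Machines (SVMs) whose features are the input $x$ and its products with $k$ odd gates $\phi(B_i\cdot x)$. For a linear rule, their replica calculation gives a generalization error asymptotically $1+k$ times that of the linear machine. They concluded that the SVM fails to find the solution without nonlinear components, and attributed this to entropy. We ask which nonlinear component it finds instead, and whether that component disappears when examples are unlimited.

One would expect it to be noise of size $1/P$. It is much larger, and it has a definite form. For the quadratic SVM with Gaussian inputs in fixed dimension $N\ge 2$ and rule $\operatorname{sign}(t\cdot x)$, we prove that the decision function is proportional to
$$(t\cdot x)(1+v\cdot x),\qquad |v|\sim(2\log P)^{-1/2},$$
up to coefficients of size $P^{-1+o(1)}$. The hyperplane $1+v\cdot x=0$ carries a facet of the convex hull of the patterns. We obtain the number and positions of the support vectors (SVs), and the limit laws of the margin and the error. The analysis extends to polynomial gates, and in qualitative form to general ones, when $t$ is outside the span of the $B_i$.

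Quadratic machines have also been studied in the thermodynamic limit in [2, 3]. In fixed dimension, Ikeda [4] related the error of polynomial classifiers to an effective dimension of the true boundary and gave upper bounds. The errors that we find beyond the facet are additional to those made at the boundary. Vapnik's bound [5] limits the total error without locating it. Margin bounds, even in sharp form [6], are uninformative here because the margin is of order $1/P$. We know of no earlier description of the second hyperplane.

Several of our tools have precedents. Poisson limits of linear programs appear in [7], and the scaling of extreme Gaussian points in [8]. Campi and Garatti [9] found the law of the violation probability of a random convex program with the largest possible number of support constraints. Our Gamma laws are limiting forms of theirs. The work here is to show that the SVM reaches that number, and to separate its SVs into two groups.

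Section 2 sets up the feature-space. Section 3 contains the calculation and the two theorems, and section 4 discusses their scope.

## 2. The feature-space

The patterns $x^1,\dots,x^P\in\mathbb R^N$, $N\ge2$, are independent with standard Gaussian law $\gamma$. We also write $\gamma$ for the standard Gaussian law on a subspace. Fix a unit vector $t$ and put $s=t\cdot x$, $z=x-st$ and $y=\operatorname{sign}s$. The mapping of [1] is
$$\Phi(x)=\big(x,\ \phi(\lambda_1)x,\ \dots,\ \phi(\lambda_k)x\big),\qquad \lambda_i=B_i\cdot x, \tag{1}$$
where $\phi$ is odd, $1\le k\le N$, and the $B_i$ are orthonormal.

Let $\mathcal F$ be the space of functions $f=w\cdot\Phi$, let $D$ be its dimension, and let $\|f\|$ be the least $|w|$ representing $f$. The SVM is the function $\hat f$ of least norm with $y^\mu\hat f(x^\mu)\ge1$ for all $\mu$. Its margin is $\kappa=1/\|\hat f\|$, and its SVs are the patterns giving equality. By the Kuhn–Tucker conditions, a feasible $f$ equals $\hat f$ if and only if
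$$\langle f,g\rangle=\sum_\mu a_\mu\,y^\mu g(x^\mu)\quad\text{for all }g\in\mathcal F, \tag{2}$$
for some $a_\mu\ge0$ that vanish unless $y^\mu f(x^\mu)=1$.

We follow three functions of the training set:
$$\epsilon_g=\gamma\{y\hat f<0\},\qquad H=\int(1-y\hat f)_+\,d\gamma,\qquad \varrho=\|\hat f_{\rm even}\|/\|\hat f\| .$$
These are the generalization error, the test hinge loss and the relative size of the even part of $\hat f$. Since $\phi$ is odd, the even part is exactly the contribution of the superfluous weights $w_1,\dots,w_k$.

The exact calculation covers two cases. In each we define a degree $p$, an integer $q$ and a map $\chi:\mathbb R^N\to\mathbb R^q$.

- **(A)** $\phi(\lambda)=\lambda$, $p=1$, and $t$ is arbitrary. Let $L=\operatorname{span}(B_i)$ if $t$ is outside this span, and $L=\mathbb R^N$ otherwise. Then $q=\dim L$, and $\chi$ is the orthogonal projection on $L$.
- **(B)** $\phi$ is an odd polynomial of degree $p\ge3$, and $t\notin\operatorname{span}(B_i)$. Then $q=k$ and $\chi_i=\phi(\lambda_i)$.

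The *quadratic SVM* is case (A) with $k=N$. It has $q=N$ and $D=N(N+3)/2$.

In both cases we allow the constants to be adjoined to $\mathcal F$. We also allow any fixed Euclidean norm for which $\|s\|=1$ and odd functions are orthogonal to even ones. This includes every fixed reweighting of the nonlinear features and, up to scale, the kernel $(1+x\cdot x')^2$. It also lets us take $\phi$ monic.

**Lemma 1.** *In cases (A) and (B), the elements of $\mathcal F$ that vanish on $t^\perp$ are the functions $s(c+v\cdot\chi)$ with $c\in\mathbb R$, $v\in\mathbb R^q$.*

*Proof.* In case (A), a polynomial of degree at most two that vanishes on $t^\perp$ has the form $s(c+v\cdot x)$. It belongs to $\mathcal F$ exactly when $(t\cdot x)(v\cdot x)$ vanishes on $\operatorname{span}(B_i)^\perp$. This means that $t$ or $v$ lies in $\operatorname{span}(B_i)$.

In case (B), the $\lambda_i$ are independent linear forms on $t^\perp$. Complete them to a system of coordinates. The products of the $\lambda_i^p$ with the coordinates are distinct monomials. Hence the vanishing of the leading part $\sum_i\lambda_i^p\,(w_i\cdot z)$ forces $w_i\parallel t$ for $i\ge1$. The remaining affine part must then be a multiple of $s$. ∎

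Let $\psi=(\psi_1,\dots,\psi_d)$ be an orthonormal basis of the orthogonal complement of this subspace. Thus $d=D-1-q\ge1$, and the $\psi_i$ remain linearly independent on $t^\perp$. Every $f\in\mathcal F$ can be written as
$$f=s(c+v\cdot\chi)+u\cdot\psi,\qquad \|f\|^2=c^2+v\cdot Mv+|u|^2, \tag{3}$$
with $M$ positive definite. The $d$ parameters $u$ displace the true boundary, while the $q$ parameters $v$ leave it in place.

## 3. Large-sample calculation

We construct a candidate law for the SVs, with $d+1$ patterns near the boundary and $q$ remote ones. We then show that the true density of the SVs converges to it pointwise. Since the candidate has total mass one, no other configuration survives. Readers who want the results first may go to Theorems 1 and 2.

Define $\delta$, $R>0$ and a ball $\mathcal B$ by
$$\delta=\frac{\sqrt{2\pi}}P,\qquad \frac{P\,e^{-R^2/2}}{R\sqrt{2\pi}}=1,\qquad \mathcal B=\{|x|\le R/2\}.$$
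Then $R\sim\sqrt{2\log P}$, and a half-space at distance $R+\tau/R$ from the origin has mass $(e^{-\tau}+o(1))/P$. We write $\tilde O(1/P)$ for $O(R^C/P)$ with a constant $C$.

### Patterns near the boundary

Write $s=\delta\sigma$. Then $P\,d\gamma=e^{-\delta^2\sigma^2/2}\,d\nu$, where $d\nu=d\sigma\,\gamma(dz)$.

Call a tuple $(\sigma_l,z_l)_{l=0}^d$ *admissible* if the vectors $y_l\psi(z_l)$, with $y_l=\operatorname{sign}\sigma_l$, are the vertices of a simplex having $0$ in its interior. Let $\alpha_l>0$ be the barycentric coordinates of $0$. The equations
$$|\sigma_l|+y_l\,u\cdot\psi(z_l)=K\qquad(0\le l\le d) \tag{4}$$
have a unique solution $(u,K)$, and $K=\sum_l\alpha_l|\sigma_l|>0$. Put
$$\Lambda=\nu\{|\sigma|+y\,u\cdot\psi(z)<K\},\qquad G=\frac1K\sum_l\alpha_l|\sigma_l|\,\chi(z_l). \tag{5}$$

**Lemma 2.** *The measure $\pi_{\rm near}=e^{-\Lambda}\,\nu^{\otimes(d+1)}/(d+1)!$ on admissible tuples is a probability. Under it, $\Lambda$ has law $\mathrm{Gamma}(d+1,1)$. Almost surely $G\ne0$, and in case (B) every $G_j\neq0$.*

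*Proof.* Take a Poisson process of intensity $\nu$. Maximize $K$ subject to $|\sigma|+y\,u\cdot\psi(z)\ge K$ at all its points.

Order the points by $|\sigma|$. Their marks $y\psi(z)$ are independent, identically distributed, symmetric, and independent of the values $|\sigma|$. Any $d$ marks are almost surely linearly independent, because a nonzero polynomial vanishes on a null set. Each block of $d+1$ points is therefore admissible with probability $2^{-d}$, and some block is admissible.

That block confines the feasible pairs with $K\ge0$ to a compact set. The set is nonempty because $(0,\min|\sigma|)$ is feasible, so a maximizer exists. Since $\int|\psi|\,d\gamma<\infty$, only finitely many constraints can be tight or violated in a bounded region of $(u,K)$.

Optimality now expresses $0$ as a convex combination of the marks of the tight constraints. This requires at least $d+1$ of them. On the other hand, $d+2$ tight constraints would impose on the values $|\sigma|$ a linear relation determined by the marks, which has probability zero. So exactly $d+1$ constraints are tight, and they form an admissible tuple.

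Conversely, suppose that no point violates the solution (4) of an admissible tuple. Averaging its constraints with weights $\alpha_l$ shows that this solution is the unique maximizer. Hence there is exactly one such tuple, up to order. By the Mecke formula [10], the expected number of these ordered tuples is the integral of the void probability $e^{-\Lambda}$ against $\nu^{\otimes(d+1)}$. Thus $\pi_{\rm near}$ has mass one.

Under dilation of the $\sigma_l$, the measure $\nu^{\otimes(d+1)}$ is homogeneous of degree $d+1$ and $\Lambda$ of degree one. This gives the Gamma law.

Finally, given the $(y_l,z_l)$, the quantity $KG_j$ is a nonzero linear form in the $|\sigma_l|$ whenever $\chi_j(z_0)\ne0$. This holds almost everywhere for every $j$ in case (B). It holds for some $j$ in case (A), because $L\not\subset\mathbb Rt$. ∎

The vector $G$ drives the effect. Multiplying the rule by $1+v\cdot\chi$ multiplies the margin attainable on these $d+1$ patterns by $1+G\cdot v$, whereas the norm (3) grows only at second order in $v$. The machine therefore increases $v$ until other patterns stop it. We next identify those patterns.

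### Remote patterns

Fix an admissible tuple with $G$ as in Lemma 2. We introduce coordinates for $q$ patterns $x_1^*,\dots,x_q^*$, a measure $\pi_{\rm rem}$ on these coordinates, and a number $\Gamma$.

*Case (A).* Let $\hat G=G/|G|$, and let $n\in L$ be the unit vector along $G-M\hat G/R$. Write
$$x_j^*=-(R+\tau_j/R)\,n+\zeta_j+\xi_j,\qquad \zeta_j\in L\cap n^\perp,\quad \xi_j\in L^\perp .$$
We identify $L\cap n^\perp$ with $\mathbb R^{q-1}$ through an orthonormal frame that depends measurably on $G$ and converges as $P\to\infty$.

Keep only those tuples for which the $\zeta_j$ form a simplex with $0$ in its interior; for $q=1$ this is no restriction. Define $(\beta,\omega)$ by $\tau_j=\beta+\omega\cdot\zeta_j$ for all $j$, and set
$$\Gamma=e^{-\beta+|\omega|^2/2},\qquad d\pi_{\rm rem}=\frac{e^{-\Gamma}}{q!}\prod_j e^{-\tau_j}d\tau_j\,\gamma(d\zeta_j)\,\gamma(d\xi_j).$$

*Case (B).* Let $\eta_j=\operatorname{sign}G_j$, $\ell_j=-\eta_j\lambda_j$ and $r_j=R+\tau_j/R$. Write $x_j^*=-\eta_jr_jB_j+\xi_j$ with $\xi_j\perp B_j$, and set
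$$\Gamma=\sum_je^{-\tau_j},\qquad d\pi_{\rm rem}=e^{-\Gamma}\prod_je^{-\tau_j}d\tau_j\,\gamma(d\xi_j).$$

In both cases, $P\gamma(dx_j^*)$ equals the $j$-th factor of the product times $e^{-\tau_j^2/2R^2}$.

**Lemma 3.** *The measure $\pi_{\rm rem}$ is a probability, under which $\Gamma$ has law $\mathrm{Gamma}(q,1)$. For almost every fixed choice of near and remote coordinates, the following hold as $P\to\infty$.*

*(i) The numbers $|t\cdot x_j^*|$ stay bounded away from zero, and the matrix with rows $\chi(x_j^*)$ has a bounded inverse. The vector $v^0$ defined by $1+v^0\cdot\chi(x_j^*)=0$ for all $j$ satisfies $R^p|v^0|\to1$ in case (A) and $R^p|v^0|\to\sqrt k$ in case (B).*

*(ii) The system*
$$\sum_jb_j\big(G-\chi(x_j^*)\big)=G-Mv^0 \tag{6}$$
*has a unique solution, and each $R^pb_j$ has a positive limit. This remains true if its coefficients and right side are changed by $\tilde O(1/P)$.*

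*(iii) Let $v=v^0+\tilde O(1/P)$ and $h=1+v\cdot\chi$. Then eventually $h\ge1/3$ on $\mathcal B$. For each real $\theta$,*
$$P\,\gamma(S_\theta)\to\Gamma e^{-\theta},\qquad\text{where } S_\theta=\{R^2h<-p\theta\}. \tag{7}$$
*In case (A), $S_\theta$ is a half-space. In case (B), it differs by mass $o(1/P)$ from the union of the half-spaces $\{\ell_j>R+(\tau_j+\theta)/R\}$.*

*Proof in case (A).* Change variables from the $\tau_j$ to $(\beta,\omega)$, and put $\zeta_j'=\zeta_j+\omega$. The Jacobian is $\Delta=|\det(1,\zeta_j')_{j\le q}|$, and
$$\prod_je^{-\tau_j}\gamma(d\zeta_j)=\Gamma^q\prod_j\gamma(d\zeta'_j).$$
The variable $\beta$ contributes $\Gamma^{q-1}e^{-\Gamma}d\Gamma$, which has integral $(q-1)!$. The variable $\omega$ ranges over the simplex of the $\zeta_j'$, which has volume $\Delta/(q-1)!$. The total mass is therefore $\mathbb E\Delta^2/q!$. The rows $(1,\zeta'_j)$ are independent with identity second-moment matrix, so expanding the determinant gives $\mathbb E\Delta^2=q!$. This proves the first assertion.

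If $t\cdot G\ne0$, then $|t\cdot x_j^*|\to\infty$. If $t\cdot G=0$, then $R\,t\cdot n$ converges, and $t\cdot x_j^*$ tends to a nonconstant affine function of $(\zeta_j,\xi_j)$. This limit is nonzero almost everywhere.

The matrix in (i) has rows $(-R-\tau_j/R,\ \zeta_j)$. After its first column is divided by $R$, it has an invertible limit. Substitution verifies that
$$v^0=\frac{Rn+\omega}{R^2+\beta}=\frac{\hat G}R+O(R^{-2}). \tag{8}$$
This proves (i).

By (8) and the choice of $n$, the right side of (6) has component $|G|+o(1)$ along $n$ and $O(R^{-2})$ across $n$. The component of $G$ across $n$ is $O(1/R)$. With $\tilde b_j=Rb_j$, the system becomes
$$\sum_j\tilde b_j\,(1+o(1))=|G|+o(1),\qquad \sum_j\tilde b_j\,(\zeta_j+o(1))=o(1).$$
It keeps this form under the stated perturbations. Thus $\tilde b/|G|$ tends to the barycentric coordinates of $0$ in the simplex of the $\zeta_j$. This proves (ii).

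On $\mathcal B$ we have $|v\cdot x|\le1/2+o(1)$. The half-space $S_\theta$ lies at distance
$$\frac{1+\theta/R^2}{|v|}=R+\frac{\beta-|\omega|^2/2+\theta+o(1)}R$$
from the origin. This proves (iii).

*Proof in case (B).* Under $\pi_{\rm rem}$ the $e^{-\tau_j}$ are independent standard exponentials, which gives the first assertion. Each $|t\cdot x_j^*|$ either diverges or is constant in $P$, and the constant is nonzero almost everywhere.

With $e_j$ the coordinate vectors of $\mathbb R^k$, we have $\chi(x_j^*)=-\eta_j\phi(r_j)e_j+O(1)$. Both linear systems are therefore asymptotically diagonal, and
$$v_j^0=\eta_j\,\frac{1+O(R^{-p})}{\phi(r_j)},\qquad R^pb_j\to|G_j| .$$
This proves (i) and (ii). It also gives $|v\cdot\chi|\le2^{-p}+o(1)$ on $\mathcal B$.

We have $h=1-\sum_j|v_j|\,\phi(\ell_j)$, where $|v_j|=R^{-p}(1+O(R^{-2}))$ because $\phi$ is monic and odd. Put $T=R^{1/4}$. The set $\sum_j\ell_j^2>R^2+T^2/10$ has mass $O(R^ke^{-R^2/2-T^2/20})=o(1/P)$, and we discard it. On the remainder, membership in $S_\theta$ requires
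$$\sum_j|\ell_j|^p\ge R^p(1-O(R^{-2})).$$
If two of the $|\ell_j|$ exceeded $T$, we would have $\max_j\ell_j^2\le R^2-0.9\,T^2$. Since $p\ge3$, this would give
$$\sum_j|\ell_j|^p\le\Big(\sum_j\ell_j^2\Big)\max_j|\ell_j|^{p-2}\le R^p\,(1-0.35\,T^2/R^2),$$
which is a contradiction for large $P$.

So exactly one coordinate, say $\ell_j$, is large. Wherever the others are at most $T$ in absolute value, they contribute $O(T^p/R^p)=o(R^{-2})$ to $h$. There, at $\ell_j=R+\tau/R$ with $\tau$ bounded,
$$R^2h=p(\tau_j-\tau)+o(1).$$
Since $\phi$ is eventually increasing, membership in $S_\theta$ amounts to $\ell_j>R+(\tau_j+\theta+o(1))/R$. The restriction on the other coordinates is independent of $\ell_j$ and has probability tending to one. This proves (iii). ∎

### Joining the two groups

Consider the $D=d+1+q$ patterns $x_l=\delta\sigma_lt+z_l$ and $x_j^*$.

**Lemma 4.** *For almost every fixed choice of coordinates and all large $P$, the SVM trained on these $D$ patterns has all of them as SVs. It equals $f/(\delta K')$, where*
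$$f=s(1+v\cdot\chi)+\delta\,u'\cdot\psi,\qquad v=v^0+\tilde O(1/P),\qquad (u',K')\to(u,K). \tag{9}$$
*Let $\mathcal V=\{yf\le\delta K'\}$ and $\mathcal E=\{yf<0\}$. Then*
$$P\gamma(\mathcal V\cap\mathcal B)\to\Lambda,\qquad P\gamma(\mathcal E\cap\mathcal B)\to Z:=\int|u\cdot\psi(z)|\,\gamma(dz).$$
*Both $\mathcal V\setminus\mathcal B$ and $\mathcal E\setminus\mathcal B$ differ from $\{1+v^0\cdot\chi<0\}$ by mass $o(1/P)$, and so have mass $(\Gamma+o(1))/P$.*

*Proof.* Write $s_j^*=t\cdot x_j^*$ and $y_j^*=\operatorname{sign}s_j^*$. The equalities $yf=\delta K'$ read
$$|\sigma_l|\big(1+v\cdot\chi(x_l)\big)+y_l\,u'\cdot\psi(x_l)=K',\qquad
1+v\cdot\chi(x_j^*)=\frac{\delta\,\big(K'-y_j^*\,u'\cdot\psi(x_j^*)\big)}{|s_j^*|}.$$
The first group determines $(u',K')$ as an affine function of $v$. Its coefficients converge, and its value at $v=0$ tends to $(u,K)$. After substitution, the second group is an $\tilde O(1/P)$ perturbation of the system defining $v^0$. Lemma 3(i) gives (9).

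Next we solve (2) for $f$. Write the multipliers as $A_l/\delta$ for near patterns and $b_j/|s_j^*|$ for remote ones. Taking $g=\psi$, $g=s$ and $g=s\chi$ in turn gives
$$\sum_lA_l\,y_l\psi(x_l)=\delta^2u'-\delta\sum_j\frac{b_j\,y_j^*\,\psi(x_j^*)}{|s_j^*|},\qquad \sum_lA_l|\sigma_l|=1-\sum_jb_j,$$
$$\sum_lA_l|\sigma_l|\,\chi(x_l)+\sum_jb_j\,\chi(x_j^*)=Mv .$$
The matrix with columns $(y_l\psi(z_l),|\sigma_l|)$ is invertible, because $K\ne0$. The first two equations therefore give $A_l=(1-\sum_jb_j)\,\alpha_l/K$, up to an affine function of $b$ with coefficients $\tilde O(1/P)$. The third then becomes a perturbation of (6). By Lemma 3(ii), the $b_j$ are positive and tend to zero, and so $A_l\to\alpha_l/K>0$. Hence $f/(\delta K')$ is the SVM.

It remains to compute the masses. Put $h=1+v\cdot\chi$. On $\mathcal V\cap\mathcal B$ we have $|\sigma|/3\le K'+|u'\cdot\psi(x)|$. This gives first $|s|\le1$, and then $|\sigma|\le C(1+|z|)^C$. The latter region has finite $\nu$-measure. At fixed $(\sigma,z)$ we have $h\to1$, so dominated convergence gives the two limits inside $\mathcal B$.

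Outside $\mathcal B$, discard the sets $\{|x|>2R\}$ and $\{|x|>R/2,\ |s|<P^{-4/5}\}$. Their masses are $P^{-4+o(1)}$ and $P^{-4/5-1/4+o(1)}$, both $o(1/P)$. Uniformly on what remains, the three functions
$$\frac{yf-\delta K'}{|s|},\qquad \frac{yf}{|s|},\qquad 1+v^0\cdot\chi$$
equal $h+o(R^{-2})$. For every $\theta>0$, the three sets in question therefore lie between $S_\theta$ and $S_{-\theta}$, up to the discarded mass. Apply (7) and let $\theta\to0$. ∎

### The limit law

Split $\epsilon_g=\epsilon_{\rm in}+\epsilon_{\rm out}$ according to whether the misclassified input lies inside or outside $\mathcal B$. Orders of magnitude and limits in the next theorem hold in probability unless stated otherwise.

**Theorem 1.** *In case (A) or (B), fix $N\ge2$, the rule, the features and the norm, and let $P\to\infty$.*

*(a) With probability tending to one there are exactly $D$ SVs. Of these, $d+1$ have $|s|=O(1/P)$ and $|x|=O(1)$. The other $q$ have $|x|\sim\sqrt{2\log P}$. In case (A), their projections on $L$ are the vertices of a facet of the convex hull of the projected training set. In case (B), the $j$-th of them has the largest or the smallest $\lambda_j$ in the training set.*

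*(b) Let $1+v^0\cdot\chi$ vanish at the $q$ remote SVs. A positive multiple of $\hat f$ equals*
$$(t\cdot x)\,\big(1+v^0\cdot\chi(x)\big)$$
*up to a term of norm $\tilde O(1/P)$. Both $|v^0|$ and $\varrho$ are of exact order $(\log P)^{-p/2}$.*

*(c) In distribution,*
$$(P\kappa,\ P\epsilon_{\rm in},\ P\epsilon_{\rm out})\longrightarrow(\sqrt{2\pi}\,K,\ Z,\ \Gamma),$$
*where $(K,Z)$ is drawn from $\pi_{\rm near}$ and $\Gamma$ is an independent $\mathrm{Gamma}(q,1)$ variable. Moreover,*
$$P\,\mathbb E\epsilon_{\rm in}\to\mathbb EZ<d+1,\qquad P\,\mathbb E\epsilon_{\rm out}\to q .$$

*(d) The product $H\log P$ is bounded away from zero. For the quadratic SVM it is also bounded.*

*Proof.* Let $\mathcal T_P$ be the set of coordinates with the following properties:

- The systems in Lemma 4 have unique solutions, with $K'>0$ and positive multipliers.
- The near patterns lie in $\mathcal B$ and the remote ones outside it.
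- In case (B), $x_j^*$ is the only one of the $D$ patterns with $|\lambda_j|>R/2$.

Almost every choice of coordinates belongs to $\mathcal T_P$ for all large $P$.

Consider the event that $D$ training patterns have coordinates in $\mathcal T_P$ and all the others avoid the associated set $\mathcal V$. On this event, (2) shows that these $D$ patterns are exactly the SVs. The configuration is thus unique, up to ordering the near patterns and, in case (A), the remote ones. Choose these orders at random.

The coordinates then have a law of total mass at most one. Its density with respect to $\pi_{\rm near}\otimes\pi_{\rm rem}$ is
$$\mathbf 1_{\mathcal T_P}\,\frac{P!}{(P-D)!\,P^D}\,\big(1-\gamma(\mathcal V)\big)^{P-D}\,e^{\Lambda+\Gamma}\,\prod_le^{-\delta^2\sigma_l^2/2}\prod_je^{-\tau_j^2/2R^2}.$$
By Lemma 4 this tends to $1$ almost everywhere. The reference measure is a probability, so Fatou's and Scheffé's lemmas give convergence in $L^1$. The event therefore has probability tending to one, and the law of the coordinates converges in total variation. Consequently, every limit proved above for fixed coordinates holds in probability for the actual SVs.

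*(a) and (b).* The count, the positions and (b) follow from Lemma 3(i) and (9). Given the SVs, the other patterns are independent and conditioned to avoid $\mathcal V$. The part of $\{1+v^0\cdot\chi\le0\}$ outside $\mathcal V$ has mass $o(1/P)$, so with probability tending to one none of them falls in it. The near SVs do not lie in it either. In case (A) this is the facet property. In case (B) the same argument applies to the half-spaces $\{\ell_j>r_j\}$, by Lemma 3(iii).

*(c).* We have $\kappa=\delta K'/\|f\|$ and $\|f\|\to1$. Convergence in distribution thus follows from Lemma 4. Also $Z<\Lambda$, whence $\mathbb EZ<d+1$.

For the means we use a sampling argument of the kind found in [11]. By (2) and Carathéodory's theorem, every sample has a *basis*: at most $D$ patterns having the same SVM. Fix one basis for each sample. Among $P+2$ patterns, call a pair bad if both members are misclassified by the SVM of the other $P$. One member of a bad pair lies in the basis of the whole sample. The other lies in the basis of the sample with that member removed. There are thus at most $D^2$ bad pairs, and exchangeability gives
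$$\mathbb E\epsilon_g^2\le D^2\Big/\binom{P+2}2 .$$
So $P\epsilon_g$ is uniformly integrable, and the means converge.

*(d).* Let $\ell$ be the coordinate of $x$ along a unit vector having scalar product $a$ with $t$. Given $\ell\ge R/2$, the variable $s$ is normal with mean $a\ell$ and variance $1-a^2$. Treating $a^2\le1/2$ and $a^2>1/2$ separately shows that $|s|\ge1/4$ with conditional probability at least $1/2$, for large $P$.

By Lemma 3(iii), the set $S_1\cap\{|s|\ge1/4,\ |x|\le2R\}$ therefore has mass at least $(\Gamma/(2e)-o(1))/P$. On it,
$$-y\hat f\ge\frac{p-o(1)}{4R^2\,\delta K'} .$$
Since $P\delta=\sqrt{2\pi}$, this bounds $R^2H$ away from zero.

For the upper bound, write $h_-=\max(-h,0)$. From (9),
$$(1-y\hat f)_+\le\frac{|s|\,h_-}{\delta K'}+\Big(1+\frac{|u'\cdot\psi|}{K'}\Big)\mathbf 1_{\mathcal V}. \tag{10}$$
The last term has integral $\tilde O(1/P)$. For the quadratic SVM, $G\perp t$ by (5), so (8) gives $t\cdot v/|v|=O(1/R)$. Put $\ell=-v\cdot x/|v|$ and $\ell_0=1/|v|=R+O(1/R)$. Then
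$$\int|s|\,h_-\,d\gamma\le\frac1{\ell_0}\int(1+C\ell/R)\,(\ell-\ell_0)_+\,d\gamma=O\Big(\frac1{PR^2}\Big),$$
and $H=O(R^{-2})$. ∎

For the linear machine, the same proof applies with $h=1$ and no remote patterns, and (10) gives $H=O(1/P)$. Quadratic features thus leave the order of the error unchanged but change the order of the hinge loss. The mistakes beyond the facet are rare, but their outputs are of order $P/\log P$ in units of the margin.

The limit law in (c) does not depend on the norm. Giving the nonlinear features a small fixed weight therefore does not remove the second boundary.

Vapnik's bound [5] allows a mean error of about $1/P$ for each SV. The remote SVs use this allowance in full, and the near ones do not. For the quadratic SVM, the region beyond the facet accounts asymptotically for more than a fraction $N/D=2/(N+3)$ of the mean error. In the plane this is more than 40%.

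### General gates

We now return to the norm $|w|$ of the mapping (1), without constants, and put $\chi_i=\phi(\lambda_i)$. The next result needs no regularity of $\phi$. In particular it covers the gate $\phi=\operatorname{sign}$ considered in [1].

**Theorem 2.** *Fix $N$ and $1\le k<N$, and let $t\notin\operatorname{span}(B_i)$. Let $\phi$ be odd, measurable and nonzero almost everywhere.*

*(a) If $\phi$ is essentially bounded, then $\lim_{\rho\downarrow0}\limsup_{P\to\infty}\Pr(\varrho<\rho)=0$.*

*(b) Otherwise $\varrho\to0$ almost surely, and the largest value of $|\chi|$ on the SVs tends to infinity in probability.*

*Proof.* Choose $\tilde t$ with $t\cdot\tilde t=1$ and $B_i\cdot\tilde t=0$ for all $i$. In this proof, put $z=x-s\tilde t\in t^\perp$. Then $\chi(x)=\chi(z)$, and
$$y\,w\cdot\Phi(x)=|s|\Big(w_0\cdot\tilde t+\sum_{i\ge1}(w_i\cdot\tilde t)\,\chi_i(z)\Big)+w\cdot Y,\qquad Y=y\,\Phi(z). \tag{11}$$
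Fix $r$ with $\gamma\{|\chi|\le r\}>0$. We first prove the conclusion of (a) for the SVM trained only on the patterns with $|\chi|\le r$. For bounded $\phi$ and large $r$, this is (a) itself.

*Reduction to finitely many patterns.* Order the retained patterns by $m_\mu=|s^\mu|/\delta$. For fixed $J$, the law of $(m_\mu,y^\mu,z^\mu)_{\mu\le J}$ converges in total variation, by continuity of the Gaussian density and Scheffé's lemma. In the limit, the $m_\mu$ are the arrival times of a homogeneous Poisson process. The marks $(y^\mu,z^\mu)$ are independent of these times and of one another. Each consists of a fair sign and an independent Gaussian $z$ conditioned on $|\chi(z)|\le r$.

Let $W$ be the span of the support of $Y$. It contains $t^\perp\times\{0\}$, since $\Phi(z)-\Phi(-z)=(2z,0)$. For $|v|\le1/(2r)$ define
$$K_J(v)=\sup_{u\in W}\ \min_{\mu\le J}\ \big[m_\mu\big(1+v\cdot\chi(z^\mu)\big)+u\cdot Y_\mu\big].$$

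Fix $\varepsilon>0$. Because $Y$ is symmetric, there are $J_0$ and $C$ such that the following has probability at least $1-\varepsilon$ for large $P$: we have $m_{J_0}\le C$, and the convex hull of $Y_1,\dots,Y_{J_0}$ contains the ball of radius $1/C$ about $0$ in $W$.

On this event, for $J\ge J_0$, the supremum is positive and attained, and every maximizer satisfies $K_J(v)+|u|/C\le3C/2$. A further pattern can violate such a solution only if $m_\mu\le C'(1+|z^\mu|)$. The expected number of patterns satisfying this with $m_\mu>T$ tends to zero as $T\to\infty$, uniformly for large $P$. We can therefore fix $J$ so that, with probability at least $1-2\varepsilon$, the event holds and no later pattern violates any of these solutions.

*Lower bound on the margin.* By linear programming duality,
$$K_J(v)=\min_\alpha\sum_{\mu\le J}\alpha_\mu m_\mu\big(1+v\cdot\chi(z^\mu)\big),$$
where $\alpha$ runs over the vertices of $\{\alpha\ge0,\ \sum\alpha_\mu=1,\ \sum\alpha_\mu Y_\mu=0\}$. These vertices depend only on the marks, and given the marks the $m_\mu$ have a joint density. Almost surely the minimum at $v=0$ is thus attained at a single vertex $\alpha$. Since $\chi\neq0$ almost everywhere, also $\sum\alpha_\mu m_\mu\chi(z^\mu)\ne0$.

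Hence $K_J(v)=K(1+G\cdot v)$ near $v=0$, with $K=K_J(0)$ and $0<|G|\le r$. The number
$$\theta=\max_{|v|\le1/(2r)}\frac{K_J(v)}{K\sqrt{1+|v|^2}}-1$$
is therefore positive. It is a fixed function of the first $J$ triples, so it is bounded away from zero in probability.

Take $v$ and $u$ attaining this maximum. Put $v_0=1$ and $w_i=(v_i-\delta\,u_i\cdot\tilde t)\,t+\delta u_i$ for $0\le i\le k$. By (11), these weights show that
$$\kappa\ge\delta K\,(1+\theta-O(\delta)).$$

*Upper bound on the margin.* Let $w$ be the unit weight vector of the SVM. The first $J_0$ constraints give $w\cdot Y_\mu\ge-O(\delta)$, so the projection of $w$ on $W$ is $O(\delta)$. As $\tilde t-t\in t^\perp$, it follows that $w_0\cdot\tilde t\le1+O(\delta)$. Averaging (11) with weights $\alpha_\mu$ gives
$$\kappa\le\delta K\,\big(1+O(\delta)+r|\tilde t|\,\varrho\big).$$
The two bounds give $r|\tilde t|\,\varrho\ge\theta-O(\delta)$. Since $\varepsilon$ was arbitrary, the claim for the retained patterns follows.

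*Proof of (b).* Almost surely the sequence $y^\mu\Phi(x^\mu)$ is dense in the support of its law. Every limit point $w$ of the unit SVM weights then makes (11) nonnegative almost everywhere. Letting $s\to0^\pm$ gives $w\cdot\Phi(z)=0$ for almost every $z$, and so the bracket in (11) is nonnegative.

The $\lambda_i(z)$ have a positive joint density, and $\phi$ is essentially unbounded in both directions. Hence $w_i\cdot\tilde t=0$ for $i\ge1$, and $w\cdot\Phi$ is almost everywhere a multiple of $s$. Its even part vanishes, so $(0,w_1,\dots,w_k)$ is orthogonal to the support of $\Phi(x)$. But $w$ lies in the span of that support, by (2). Therefore $w_1=\dots=w_k=0$, and $\varrho\to0$.

Finally, if all SVs have $|\chi|\le r$, the SVM coincides with the one trained on the retained patterns. For that machine $\varrho$ is bounded away from zero in probability. So this event has probability tending to zero, for every $r$. ∎

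## 4. Conclusions

The features (1) let a machine multiply a linear rule by a function that is positive on the training set. This changes no training label and can enlarge the margin. For Gaussian inputs in fixed dimension, under the assumptions above, the SVM exploits this freedom. With a bounded gate the superfluous weights never disappear. With a polynomial gate they are held back only by the most extreme patterns, and they decay as a power of $\log P$. Each of the $q$ parameters of the multiplier is then fixed by one remote SV, and together they add $q/P$ to the mean error at leading order.

These statements take $P\to\infty$ at fixed $N$. They do not contradict the thermodynamic calculations of [1–3], where the limits are taken in the other order and $q/D$ vanishes. We have no estimate, uniform in $N$, of the sample size at which the second boundary reaches the data, and we expect it to grow quickly with $N$. We have not treated soft margins, an unpenalized threshold, or full polynomial kernels of degree above two. For those kernels the multiplier can be a nonconstant polynomial that is positive everywhere, and a different analysis is needed.
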